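# A Short Proof of Strong Consistency in Network Weight Estimation from Binary-Valued Observations

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof that the recursive algorithm of Xing, He, Fang, and Johansson recovers the weights and thresholds of a network from binary-valued observations. The existing analysis handles temporal dependence through the stationary distribution of an extended Markov chain and a strictly concave objective function. We show that neither is needed. More precisely, the conditional mean of each update is a least-mean-squares step whose gain is bounded below, and a delay of one time step supplies the excitation. Strong consistency then follows from the convergence of one nonnegative supermartingale. The proof covers all the original step sizes, does not assume that the estimates are bounded, and also gives convergence in mean square.

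## I. INTRODUCTION

In gene regulation, opinion formation, and communication over limited channels, the agents of a network may display only one bit at a time. The influence weights must then be estimated from these bits. When the bits also drive the dynamics, the data are dependent and there is no input to design.

For a Gaussian threshold model of this kind, Xing, He, Fang, and Johansson [1] propose a stochastic approximation (SA) algorithm. Their main result is its strong consistency [1, Theorem 5], supported by a characterization of the true parameter as the maximizer of a stationary log-likelihood [1, Theorem 4]. Proofs are supplied in the extended version [2], and a journal version is [3]. The route laid out in [1], [2] has four stages: ergodicity of the chain of consecutive pairs of observations, a description of its stationary distribution, strict concavity of the resulting objective function, and the SA theory of [4]. In both papers the estimates are assumed to be bounded, or else are kept bounded by expanding truncations.

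Other algorithms for binary observations have been analyzed without projections or truncations. [5] treats an SA algorithm under uniformly exciting inputs by means of an auxiliary averaged process. The argument closest to ours is the proof of Theorem 1 in Han, Wang, and Zhao [6]. It obtains a quadratic drift, sums it, freezes the estimate over an excitation window, and ends with supermartingale convergence. There the inputs are exogenous, the step sizes have order $1/t$, and the drift is produced by a cut-off and an extra gain designed from a known bound on the parameter.

In this paper we show that the same outline works for the unmodified algorithm of [1]. The key observation is that its likelihood score already has a quadratic drift on the whole parameter space, whatever the current observation is. Hence nothing has to be averaged over the Markov chain. The four stages above are replaced by two elementary lemmas and one supermartingale, and boundedness of the estimates becomes a conclusion.

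The other devices are familiar. The product weight in the supermartingale is that of Robbins and Siegmund [7]. Conditional excitation is standard in adaptive estimation, see [8], and monotonicity of the mean update in generalized linear models is exploited in [9]. We prove directly everything we need from these ideas.

Sections II and III fix the notations and the model. Section IV states the excitation property, and Section V states the drift property and the theorems. Section VI concludes, and all proofs are in the Appendix.

## II. NOTATIONS

Vectors are columns, $\|\cdot\|$ is the Euclidean norm, and $\boldsymbol e_j$ is the $j$-th unit vector. We write $A_i$ for row $i$ of a matrix $A$, and $S_{t,i}$ for entry $i$ of a vector $S_t$. The standard normal distribution function is $\Phi$, and its density is $\Phi'$.

The only convergence theorem we quote is Doob's: *a nonnegative supermartingale converges almost surely (a.s.) to a finite limit* [10, Theorem 4.2.12]. If its expectations tend to zero, then the limit is zero by Fatou's lemma.

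## III. PROBLEM FORMULATION

The model of [1] has $n$ agents and evolves by
$$
Y_t=A^*S_{t-1}+D_t,\qquad S_{t,i}=\mathbb I_{[Y_{t,i}>c_i^*]},\qquad t\ge1,\quad 1\le i\le n. \tag{1}
$$
Only the vectors $S_t\in\{0,1\}^n$ are observed. The weight matrix $A^*\in\mathbb R^{n\times n}$ and the threshold vector $\boldsymbol c^*\in\mathbb R^n$ are unknown and arbitrary, and $S_0$ may have any distribution.

**Assumption 1.** The disturbances $D_{t,i}$ are standard normal, mutually independent, and independent of $S_0$.

Independence from $S_0$ is implicit in [1] and explicit in [2].

A candidate pair $(A,\boldsymbol c)$ is encoded by the vector $\theta\in\mathbb R^{n(n+1)}$ with blocks $\theta^{(i)}=(A_i,\ c_i)^T$. The aim is to estimate the true vector $\theta^*$, whose blocks are $\theta^{*(i)}$.

## IV. THE MODEL AND THE EXCITATION

Put
$$
\mathcal F_t:=\sigma(S_0,\dots,S_t),\qquad U_t:=(S_t^T,\ -1)^T .
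$$
Then $U_t^T\theta^{(i)}=A_iS_t-c_i$ and $\|U_t\|^2\le n+1$. An $\mathcal F_t$-measurable variable takes finitely many values, so it is automatically integrable.

Under Assumption 1, $D_{t+1}$ is independent of $\mathcal F_t$. Given $\mathcal F_t$, the entries of $S_{t+1}$ are therefore independent, with
$$
P\{S_{t+1,i}=1\mid\mathcal F_t\}=\Phi(U_t^T\theta^{*(i)})\in(0,1). \tag{2}
$$
Thus $\{S_t\}$ is a Markov chain in which every transition is possible, and the next regressor excites every direction determined by the past.

**Lemma 1.** Under Assumption 1, there is $\lambda>0$ such that, for every $t\ge0$ and every $\mathcal F_t$-measurable vector $X\in\mathbb R^{n+1}$,
$$
E\{(U_{t+1}^TX)^2\}\ge\lambda E\{\|X\|^2\}.
$$

## V. THE IDENTIFICATION ALGORITHM

### A. THE SCORE AND THE OBJECTIVE FUNCTION

Let $\tilde S_{t+1}:=(S_{t+1}^T,\ S_t^T)^T$. Since $1-\Phi(-z)=\Phi(z)$, the likelihood factor assigned to agent $i$ in [1] is
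$$
g_i(\tilde S_{t+1}\mid\theta^{(i)})=\Phi(z)^{S_{t+1,i}}\,(1-\Phi(z))^{1-S_{t+1,i}},\qquad z=U_t^T\theta^{(i)} .
$$
Its score $K_i:=\nabla_{\theta^{(i)}}\log g_i$ equals
$$
K_i(\theta^{(i)},\tilde S_{t+1})=w(z)\,\bigl(S_{t+1,i}-\Phi(z)\bigr)\,U_t,\qquad w:=\frac{\Phi'}{\Phi\,(1-\Phi)} . \tag{3}
$$
The factor $w(z)$ grows like $|z|$. This is slow enough to control the size of an update, and fast enough to offset the saturation of $\Phi$.

**Lemma 2.** Under Assumption 1, there are $C,\mu>0$ such that, for all $i$, all $t\ge0$, and every $\mathcal F_t$-measurable $\theta^{(i)}$, the error $X=\theta^{(i)}-\theta^{*(i)}$ satisfies
$$
\|K_i(\theta^{(i)},\tilde S_{t+1})\|^2\le C(1+\|X\|^2), \tag{4}
$$
$$
X^TE\{K_i(\theta^{(i)},\tilde S_{t+1})\mid\mathcal F_t\}\le-\mu\,(U_t^TX)^2 . \tag{5}
$$

The objective function of [1] is
$$
L(\theta):=E\Bigl\{\sum\nolimits_{i=1}^n\log g_i(\tilde S\mid\theta^{(i)})\Bigr\},
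$$
where $\tilde S$ follows a stationary distribution of the finite chain $\{\tilde S_t\}$. Our consistency proof does not use $L$. Its properties, stated in Theorem 4 of [1] and of [2], nevertheless follow quickly from the two lemmas.

**Theorem 1.** Under Assumption 1, $\theta^*$ is the only maximizer of $L$ and the only zero of $\nabla L$. Moreover, $L$ is strictly concave.

### B. THE ESTIMATION ALGORITHM

Starting from a fixed vector $\theta_1$, the algorithm of [1] computes
$$
\theta_{t+1}^{(i)}=\theta_t^{(i)}+a_tK_i(\theta_t^{(i)},\tilde S_{t+1}),\qquad t\ge1,\quad 1\le i\le n. \tag{6}
$$

**Assumption 2.** The step sizes $a_t$ are positive numbers with $\sum_t a_t=\infty$ and $\sum_t a_t^2<\infty$.

The main result is the following. Its almost sure part is [1, Theorem 5].

**Theorem 2.** Under Assumptions 1 and 2, for every initial value $\theta_1$, the sequence (6) satisfies
$$
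\theta_t\to\theta^*\ \text{ a.s.}\qquad\text{and}\qquad E\{\|\theta_t-\theta^*\|^2\}\to0 .
$$

**Remark 1.** A convergent sequence is bounded. So the boundedness assumed in [1, Remark 1] and [2, Remark 10] holds a.s., and truncations are unnecessary. The step sizes need not be monotone.

## VI. CONCLUSION

The strong consistency of (6) rests on two properties of the model. The expected score never points away from the true parameter, whichever observation is current, and every observation can occur at the next step. In the quantitative form of Lemmas 1 and 2, these properties give almost sure and mean square convergence of the untruncated algorithm, without ergodic theory or a general SA theorem.

## APPENDIX

***Proof of Lemma 1:***

By (2), the finitely many transition probabilities of $\{S_t\}$ are positive. Let $p$ be the smallest. Then
$$
E\{(U_{t+1}^TX)^2\mid\mathcal F_t\}\ge p\sum_{\boldsymbol s\in\{0,1\}^n}\bigl((\boldsymbol s^T,\ -1)X\bigr)^2 .
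$$
The right side is a fixed quadratic form in $X$. It is positive definite, because the vectors $(\boldsymbol s^T,\ -1)^T$ with $\boldsymbol s=\boldsymbol 0,\boldsymbol e_1,\dots,\boldsymbol e_n$ span $\mathbb R^{n+1}$. Let $\lambda$ be its least eigenvalue, and take expectations. $\square$

***Proof of Lemma 2:***

The function $w$ is positive, continuous, and even. L'Hôpital's rule gives
$$
\lim_{z\to\infty}\frac{\Phi'(z)/z}{1-\Phi(z)}=\lim_{z\to\infty}(1+z^{-2})=1,
$$
so $w(z)/|z|\to1$ as $|z|\to\infty$. In particular, $w(z)/(1+|z|)$ is bounded. This proves (4), since in (3) we have $\|K_i\|\le\sqrt{n+1}\,w(z)$ and $|z|\le\sqrt{n+1}\,(\|\theta^*\|+\|X\|)$.

For $b\in\mathbb R$, define
$$
q_b(z):=w(z)\,\frac{\Phi(z)-\Phi(b)}{z-b}\quad(z\ne b),\qquad q_b(b):=w(b)\Phi'(b).
$$
This function of $z$ is continuous and positive. Its limits at $+\infty$ and $-\infty$ are $1-\Phi(b)$ and $\Phi(b)$, which are also positive. Hence $\inf_z q_b(z)>0$. Let $\mu$ be the least of these infima over the finitely many numbers $b=A_i^*\boldsymbol s-c_i^*$, where $1\le i\le n$ and $\boldsymbol s\in\{0,1\}^n$.

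Now take $z=U_t^T\theta^{(i)}$ and $b=U_t^T\theta^{*(i)}$, so that $z-b=U_t^TX$. By (2) and (3),
$$
E\{K_i(\theta^{(i)},\tilde S_{t+1})\mid\mathcal F_t\}=w(z)\bigl(\Phi(b)-\Phi(z)\bigr)U_t=-q_b(z)\,U_tU_t^TX .
$$
Multiplying by $X^T$ and using $q_b(z)\ge\mu$ gives (5). $\square$

***Proof of Theorem 1:***

Draw $(S_0^T,\ S_{-1}^T)^T$ from the distribution of $\tilde S$, independently of the disturbances, and run (1). By stationarity, $\tilde S_2$ is distributed as $\tilde S$. The expectation defining $L$ is a finite sum, so $\nabla_{\theta^{(i)}}L(\theta)=E\{K_i(\theta^{(i)},\tilde S_2)\}$. Apply (5) with $t=1$, then Lemma 1 with $t=0$, and sum over $i$:
$$
(\theta-\theta^*)^T\nabla L(\theta)\le-\lambda\mu\,\|\theta-\theta^*\|^2 .
$$
Thus $\nabla L(\theta)\neq0$ for $\theta\ne\theta^*$, and $L$ decreases strictly along every ray from $\theta^*$. So $\theta^*$ is the only maximizer, and consequently $\nabla L(\theta^*)=0$.

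Concavity is the classical property of the probit likelihood. The ratio $\Phi(z)/\Phi'(z)=\int_0^\infty e^{zu-u^2/2}\,du$ is strictly increasing, so $\log\Phi$ is strictly concave. Also,
$$
\log g_i(\tilde S_2\mid\theta^{(i)})=\log\Phi\bigl((2S_{2,i}-1)\,U_1^T\theta^{(i)}\bigr).
$$
If $\theta\ne\bar\theta$, Lemma 1 shows that, for some $i$, $U_1^T\theta^{(i)}\ne U_1^T\bar\theta^{(i)}$ with positive probability. Hence $L$ is strictly concave. $\square$

***Proof of Theorem 2:***

Fix $i$ and put $X_t:=\theta_t^{(i)}-\theta^{*(i)}$, which is $\mathcal F_t$-measurable. Expanding $\|X_{t+1}\|^2$ by (6) and applying Lemma 2, we get
$$
E\{1+\|X_{t+1}\|^2\mid\mathcal F_t\}\le(1+Ca_t^2)(1+\|X_t\|^2)-2\mu a_t(U_t^TX_t)^2 .
$$
Since $\sum_t a_t^2<\infty$, the products $\rho_t:=\prod_{k\ge t}(1+Ca_k^2)$ are finite and decrease to $1$. Set $W_t:=\rho_t(1+\|X_t\|^2)$, and note that $W_1$ is a constant. Multiplying the last inequality by $\rho_{t+1}\ge1$ gives
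$$
E\{W_{t+1}\mid\mathcal F_t\}\le W_t-2\mu a_t(U_t^TX_t)^2 . \tag{7}
$$
Therefore $E\{W_t\}$ is nonincreasing, and $2\mu\sum_t a_tE\{(U_t^TX_t)^2\}\le W_1$. Because $\sum_t a_t=\infty$,
$$
\liminf_{t\to\infty}E\{(U_t^TX_t)^2\}=0 . \tag{8}
$$

By (4), $E\{\|X_{t+1}-X_t\|^2\}\le Ca_t^2E\{W_t\}\le CW_1a_t^2$. Apply Lemma 1 to $X_t$, and then write $X_t=X_{t+1}-(X_{t+1}-X_t)$:
$$
\lambda E\{\|X_t\|^2\}\le E\{(U_{t+1}^TX_t)^2\}\le2E\{(U_{t+1}^TX_{t+1})^2\}+2(n+1)CW_1a_t^2 .
$$
Together with (8) and $a_t\to0$, this gives $\liminf_tE\{\|X_t\|^2\}=0$. Since $\rho_t\to1$, the monotone sequence $E\{W_t\}$ must tend to $1$.

By (7), $W_t-1$ is therefore a nonnegative supermartingale whose expectations tend to zero, so it tends to zero a.s. As $\|X_t\|^2\le W_t-1$, we have $X_t\to0$ both a.s. and in mean square. This holds for each of the $n$ blocks, which proves the theorem. $\square$
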